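\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newcommand{\median}{\mathrm{med}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cone}{\mathrm{cone}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\rf}[1]{\langle #1\rangle}

\title{With Two or More Features, Regular Regression Mechanisms\\ That Strictly Deter Withdrawal Are M-Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear regression in which each agent has one public feature vector in $\R^d$, controls several labels, and may hide, replicate or misreport them. We consider deterministic, anonymous mechanisms that are \emph{regular}: unanimous, regression equivariant, continuous in the labels, and eventually responsive to a growing group of agents who agree. Suppose that an agent is strictly hurt whenever withdrawing all her data changes the fit. For $d\ge2$, we prove that the mechanism then minimizes a sum of convex losses, one for each feature vector, and that these losses are unique up to a common factor. No incentive condition on lying is assumed. Conversely, these minimizers strictly deter withdrawal under a suitable tie-breaking rule. Within this class, and up to tie-breaking, we characterize strategyproofness for every richer action space. The main theorem fails for $d=1$.
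\end{abstract}

\section{Introduction}

In strategic linear regression, a principal fits a hyperplane to data supplied by agents, each of whom wants an accurate prediction for herself. Many familiar estimators, including least squares, Huber regression and quantile regression, minimize a sum of convex losses. They are called convex M-estimators. Many others are built from ranks, medians of subgroups or instruments, and have no such form.

An agent can do more than lie. For facility location on a line, which is regression without features, \cite{yan} let each agent control several locations and hide, replicate or manipulate them. They noted that known strategyproof regression mechanisms fail against these actions, and asked for a characterization of strategyproof linear regression under the richer action space. Behind this is the question of what each kind of action forces on a mechanism.

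In this paper we answer that question for regular mechanisms that strictly deter withdrawal, when each agent has one public feature vector and there are at least two features. Mechanisms are deterministic and anonymous, and accept any feature vectors and any number of labels per agent. \emph{Regular} means unanimous, regression equivariant, continuous in the labels and responsive (Definition~\ref{def:regular}). \emph{Withdrawal} is the hiding of all one's data. It is \emph{strictly deterred} if it hurts the agent whenever it changes the fit. Our results are as follows.

\begin{itemize}
\item \textbf{Withdrawal forces loss minimization.} Every such mechanism minimizes a sum of convex losses, one for each feature vector in the data (Theorem~\ref{thm:main}). The loss at a feature vector depends only on the reports made there, and the losses are unique up to a common factor. Conversely, these minimizers strictly deter withdrawal when ties are broken suitably.
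\item \textbf{Each further action adds one condition on slopes.} Up to tie-breaking, such a mechanism is strategyproof w.r.t.\ a set of deviations exactly when no deviation lets an agent pull harder toward her preferred predictions (Theorem~\ref{thm:actions}).
\item \textbf{Classical estimators are singled out.} Suppose also that the origin and scale of the features are irrelevant, and consider data with distinct feature vectors and one label per agent. Up to ties, we obtain exactly the convex M-estimators whose loss vanishes only at zero. Guarding against partial hiding and replication removes none of them. Guarding against manipulation leaves exactly quantile regression (Theorem~\ref{thm:classical}).
\end{itemize}
With one feature the main theorem is false (Appendix~\ref{app:one}).

The proof relies on agents with several labels. An agent with two labels is indifferent between all predictions in an interval, so a crowd of such agents acts as a constraint. We use these crowds to confine the fit to a small ellipsoid and read off the direction in which the remaining agents push it. A newcomer can only turn this direction toward her own. With three or more coefficients, comparing the two orders in which two newcomers may arrive shows that their effects add.

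\subsection{Related Work}

Strategyproof regression with one label per agent was studied by \cite{perote}, \cite{dekel} and \cite{chen}. The last two papers prove that minimizing absolute loss, with suitable tie-breaking, is group strategyproof, and our sufficiency proof follows their convexity idea. \cite{chen} also construct resistant hyperplane mechanisms and give non-constructive characterizations for a fixed set of agents. \cite{huang} recently determined the optimal approximation of squared error, and list a complete characterization as open. These papers concern misreported labels. Hiding in facility location was studied by \cite{hossain} and \cite{yan}, and the latter builds on \cite{moulin80,moulin84}. Deterring withdrawal is the participation axiom of voting theory \citep{moulin88}.

Our main theorem has the shape of the theorem of \cite{roberts}: an incentive condition forces an additive objective once the outcome space is large enough. Without payments, additivity is usually derived from an axiom about merging two arbitrary groups. Examples are scoring rules \citep{young}, extended Pareto rules \citep{dhillon}, weighted averages \citep{billot,bajgiran} and one-dimensional estimating equations \citep{barczy}. We assume no merging axiom, and the incentive condition concerns one agent at a time. We do borrow from \cite{billot} and \cite{bajgiran} the device of locating an aggregate by intersecting two descriptions of it. Responsiveness plays the role of Young's continuity axiom.

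\section{Our Model}

We fix notation, describe the regression problem and the available actions, and then define the properties of mechanisms that we use.

\paragraph{Notations.}
Let $p=d+1$. A \emph{feature vector} is an element $x=(1,z)$ of $\X=\{1\}\times\R^d$. A hyperplane $\beta=(\beta_0,\dots,\beta_d)\in\R^p$ predicts $\beta\cdot x$ at $x$. Distinct feature vectors are never parallel, and the directions of the vectors $\pm x$ are dense in the unit sphere. When $d\geq2$, a two-dimensional subspace of $\R^p$ meets $\X$ in a nowhere dense subset of $\X$. We write $\cone(v,w)$ for the set of nonnegative combinations of $v$ and $w$.

\paragraph{Regression Problems.}
A \emph{report} $a=(x,D)$ consists of a public feature vector and a nonempty finite multiset $D$ of real labels. An agent whose true report is $a$ has loss
\[
l(\beta,a)=\sum_{y\in D}|\beta\cdot x-y|.
\]
Her \emph{plateau} is the median interval $I(a)=\median(D)=[y^0,y^1]$. Her loss is smallest when the prediction lies in $I(a)$, and grows strictly as the prediction moves away. We say that $\beta$ \emph{satisfies} $a$ if $\beta\cdot x\in I(a)$, and \emph{strictly satisfies} $a$ if $y^0<\beta\cdot x<y^1$. For $d=0$ these are the agents of \cite{yan}.

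A \emph{list} is a finite multiset of reports, and $+$ denotes union of multisets. A hyperplane satisfies a list if it satisfies all its reports. A \emph{block} is a list whose reports share a feature vector, and $R_x$ is the block of the list $R$ at $x$. We write $R\ominus t$ for $R$ with all labels lowered by $t\in\R$. We write $R\ominus\beta$ for $R$ with the labels at each $x$ lowered by $\beta\cdot x$.

A \emph{profile} is a list whose feature vectors span $\R^p$. A \emph{mechanism} $\pi$ maps every profile $\D$ to a hyperplane $\pi(\D)$. Mechanisms are thus deterministic and anonymous, and they know which labels come from the same agent.

\paragraph{Strategic considerations.}
A \emph{deviation} is a pair $(a,a')$, where $a'$ is a report with the same feature vector as $a$, or is empty. \textbf{Manipulation} changes the values of the labels. \textbf{Replication} repeats some labels. \textbf{Hiding} omits some labels. \textbf{Withdrawal} is the extreme form of hiding in which $a'$ is empty. We only consider withdrawals that leave a profile.

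\begin{definition}
A mechanism is \textbf{strategyproof} w.r.t.\ a set of deviations if none of them ever lowers the loss of the agent who uses it. It is \textbf{group strategyproof} if no coalition, each member reporting truthfully or using one of these deviations, can strictly lower the loss of all its members.
\end{definition}

\begin{definition}
A mechanism \textbf{strictly deters withdrawal} if for every profile $\D$ and report $a$, either $\pi(\D+a)=\pi(\D)$ or $l(\pi(\D+a),a)<l(\pi(\D),a)$.
\end{definition}

An agent who gains nothing by taking part will stay away if taking part has any cost. Strictness says that her absence does not affect the fit.

\begin{definition}\label{def:regular}
A mechanism is \textbf{regular} if it has the following four properties.
\begin{itemize}
\item \textbf{Unanimous.} If some hyperplane satisfies $\D$, then $\pi(\D)$ does.
\item \textbf{Equivariant.} $\pi(\D\ominus\beta)=\pi(\D)-\beta$ for all $\D$ and $\beta$.
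\item \textbf{Continuous.} For fixed feature vectors and numbers of labels, $\pi$ is continuous in the labels.
\item \textbf{Responsive.} Let $\D$ be a profile, and let $a_1,a_2,\dots$ be reports that are all satisfied by one hyperplane. If a subsequence converges to $a=(x,D)$, then
\[
\dist\big(\pi(\D+a_1+\dots+a_K)\cdot x,\ I(a)\big)\to0\quad\text{as }K\to\infty.
\]
Here reports converge if they have a common number of labels and their feature vectors and labels converge.
\end{itemize}
\end{definition}

Unanimity is weaker than Pareto efficiency. Responsiveness says that a fixed group cannot hold out against an unlimited number of agents who agree. Example~\ref{ex:family} extends least squares, Huber regression and quantile regression to regular mechanisms.

The mechanisms in our characterization take the following form.

\begin{definition}\label{def:loss}
A \textbf{loss system} assigns to every block $Q$ a convex function $\rho_Q:\R\to\R$ with minimum value $0$, where $\rho_\emptyset=0$, such that
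\begin{enumerate}
\item[(a)] $\rho_{Q\ominus s}(t)=\rho_Q(t+s)$ for all $s,t$;
\item[(b)] if $Q+a$ is a block and $I(a)=[y^0,y^1]$, then $\rho_{Q+a}-\rho_Q$ is nonincreasing on $(-\infty,y^1]$ and nondecreasing on $[y^0,\infty)$.
\end{enumerate}
It is \textbf{nondegenerate} if for each $D$, and all but countably many $x$, the function $\rho_{(x,D)}$ vanishes only on $\median(D)$. A mechanism is an \textbf{M-estimator} for the system if, for every profile $\D$, $\pi(\D)$ minimizes
\begin{equation}\label{eq:F}
F_\D(\beta)=\sum_x\rho_{\D_x}(\beta\cdot x).
\end{equation}
\end{definition}

Call a profile \emph{simple} if its feature vectors are distinct and each agent has one label. On simple profiles, (\ref{eq:F}) is a sum $\sum_i\rho_{x_i}(y_i-\beta\cdot x_i)$ of convex functions of the residuals. Agents who share a feature vector are pooled in one term, which is not required to split further.

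An M-estimator has \emph{canonical tie-breaking} if it minimizes the vector
\[
\Phi_\D(\beta)=\Big(F_\D(\beta),\ \sum_{a=(x,D)\in\D}\dist(\beta\cdot x,I(a)),\ \beta_1,\dots,\beta_d,\ \beta_0\Big)
\]
in lexicographic order. The second entry is coercive. Hence this minimizer exists and is unique whenever $F_\D$ has a minimizer.

\section{Regression Mechanisms That Strictly Deter Withdrawal}\label{sec:main}

Throughout this section $d\ge2$, and $\pi$ is regular and strictly deters withdrawal. We first attach a direction to every list. We then show that these directions are additive, and finally that they come from convex losses.

\subsection{The Direction of a List}

\begin{lemma}\label{lem:satisfied}
Let $\D$ be a profile. We have $\pi(\D+a)=\pi(\D)$ in each of the following cases: (i) $\pi(\D)$ satisfies $a$; (ii) $a$ has two labels and $\pi(\D+a)$ strictly satisfies $a$.
\end{lemma}

\begin{proof}
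In case (i), withdrawal gives the agent her least possible loss, so it cannot change the output.

In case (ii), let $a_s=(x,\{y^0-s,y^1+s\})$ and $\beta^s=\pi(\D+a_s)$ for $s\ge0$. The set $\{s:\beta^s=\beta^0\}$ is closed by continuity. If $s$ belongs to it and $s'$ is close to $s$, then $\beta^{s'}$ satisfies $a_s$ and $\beta^s$ satisfies $a_{s'}$. By (i), both equal $\pi(\D+a_s+a_{s'})$. So the set is also open in $[0,\infty)$, and $\beta^s$ is constant. For large $s$, (i) gives $\beta^s=\pi(\D)$.
\end{proof}

For a unit vector $n$, let $H(\beta,n)=\{\gamma:n\cdot(\gamma-\beta)<0\}$.

\begin{definition}
For a list $R$, let $N(R,\beta)$ be the set of unit vectors $n$ with the following property. For every compact $Z\subset H(\beta,n)$ and $\delta>0$, there is a list $W$, satisfied by every point of $Z$, such that $R+W$ is a profile and $\|\pi(R+W)-\beta\|<\delta$.
\end{definition}

Informally, $R$ pushes the fit in direction $n$ against a wall formed by $W$. The graph of $N(R,\cdot)$ is closed, because a compact subset of $H(\beta,n)$ lies in $H(\beta',n')$ for all $(\beta',n')$ near $(\beta,n)$. Equivariance gives $N(R,\beta)=N(R\ominus\beta,0)$.

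\begin{lemma}\label{lem:revealed}
Let $n\in N(R,\beta)$.
\begin{enumerate}
\item[(i)] If $R+W$ is a profile and all points near $\beta$ satisfy $W$, then $n\cdot(\pi(R+W)-\beta)\ge0$.
\item[(ii)] If $n'\in N(R,\beta')$ and $n'\cdot(\beta'-\beta)>0$, then $n\cdot(\beta'-\beta)\geq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose $\gamma=\pi(R+W)$ lies in $H(\beta,n)$. Choose $W'$ satisfied by $\gamma$, with $\pi(R+W')$ so close to $\beta$ that it satisfies $W$ and differs from $\gamma$. By Lemma~\ref{lem:satisfied}(i), $\pi(R+W+W')$ equals both outputs, a contradiction.

(ii) A closed ball around $\beta$ lies in $H(\beta',n')$. So there are lists $W$ satisfied on this ball with $\pi(R+W)$ arbitrarily close to $\beta'$. Apply (i).
\end{proof}

The next lemma confines the fit to a small ellipsoid.

\begin{lemma}\label{lem:ellipsoid}
Let $A$ be a symmetric positive definite matrix and $s(v)=(v\cdot Av)^{1/2}$. Given $\beta$ and lists $R_1,R_2$, there are profiles $W_k$ such that, along a subsequence,
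\[
k\big(\pi(R_j+W_k)-\beta\big)\to e_j\qquad(j=1,2).
\]
For each $j$, either $N(R_j,\beta)$ is the whole sphere, or $e_j=An/s(n)$ for some $n\in N(R_j,\beta)$. In particular, $N(R,\beta)$ is never empty.
\end{lemma}

\begin{proof}
By equivariance take $\beta=0$. Let $V_1\subset V_2\subset\cdots$ be finite subsets of $\X\cup(-\X)$ whose union is dense in direction, with $V_1$ containing a basis and its negative. For $v\in V_k$, take the two-label report that $\gamma$ satisfies exactly when
\[
-k\|v\|\le v\cdot\gamma\le s(v)/k.
\]
All these reports are satisfied by $0$. Let $W_k$ consist of equally many copies of each. By responsiveness, with enough copies the vectors $e_j^k=k\,\pi(R_j+W_k)$ obey
\[
v\cdot e_j^k\le s(v)+\|v\|/k\qquad(v\in V_k,\ j=1,2).
\]
They are therefore bounded. Pass to a subsequence on which $e_j^k\to e_j$ for both $j$. By density, $v\cdot e_j\le s(v)$ for all $v\in\R^p$.

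Fix $j$, and call $v\in V_k$ \emph{active} if $v\cdot e_j^k\geq s(v)$. For large $k$, the output strictly satisfies the reports of all inactive vectors. Add to $W_k$ some $p$ reports with independent feature vectors that are satisfied throughout the ball of radius $k$. Then delete the inactive reports. By Lemma~\ref{lem:satisfied}, the resulting list $W_k'$ has $\pi(R_j+W'_k)=e_j^k/k\to0$.

If for infinitely many $k$ no vector is active, the lists $W'_k$ show that $N(R_j,0)$ is the whole sphere. Otherwise, let $n$ be any limit point, as $k\to\infty$, of normalized active vectors. Then $n\cdot e_j\ge s(n)$, so $n$ maximizes $v\cdot e_j-s(v)$. Taking the gradient gives $e_j=An/s(n)$. This determines $n$, so the active directions converge to $n$ uniformly. Every compact subset of $H(0,n)$ therefore satisfies $W_k'$ for large $k$. Hence $n\in N(R_j,0)$.
\end{proof}

The next statement is an instance of the known generic single-directionality of quasimonotone maps.

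\begin{lemma}\label{lem:generic}
For each list $R$, the set $N(R,\beta)$ consists of a single vector $n(R,\beta)$ for all $\beta$ outside a meager set.
\end{lemma}

\begin{proof}
For a rational vector $u$ and a positive integer $m$, consider the set of $\beta$ for which $N(R,\beta)$ contains vectors $n,n'$ with $n\cdot u\le-1/m$ and $n'\cdot u\ge1/m$. This set is closed. By Lemma~\ref{lem:revealed}(ii) it meets each line parallel to $u$ at most once, so it is nowhere dense. These countably many sets cover all $\beta$ at which $N(R,\beta)$ has two elements.
\end{proof}

The exceptional set depends on $R$. To treat all lists at once, fix an ultrafilter $\U$ on $\R^p$ that contains every comeager set and every neighborhood of $0$. One exists because, by Baire's theorem, these sets have the finite intersection property. Define the \emph{direction} of $R$ by
\[
g(R)=\lim_{\U}n(R,\beta)\ \in N(R,0).
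\]
For a report $a$ at $x$, exactly one of $\beta\cdot x<y^0$, $\ y^0<\beta\cdot x<y^1$ and $\beta\cdot x>y^1$ holds for $\U$-almost all $\beta$. Put $v(a)=x$, $0$ or $-x$ accordingly.

\begin{lemma}\label{lem:g}
Let $R$ be a list and $a$ a report.
\begin{enumerate}
\item[(i)] If $v(a)=0$, then $g(R+a)=g(R)$.
\item[(ii)] If $v(a)\ne0$, then $g(a)=v(a)/\|v(a)\|$.
\item[(iii)] Suppose the deviation $(a,a')$ is never profitable. If $v(a)\cdot u>0$ and $g(R+a')\cdot u>0$, then $g(R+a)\cdot u\ge0$.
\item[(iv)] Suppose $a_k\to a$, the hyperplane $0$ does not satisfy $a$, and $u$ satisfies all but finitely many $a_k$. Then $\liminf_K g(R+a_1+\dots+a_K)\cdot u\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $\beta$ strictly satisfies $a$, Lemma~\ref{lem:satisfied}(i) gives $N(R,\beta)\subset N(R+a,\beta)$. For $\U$-almost all $\beta$ both sets are singletons.

(ii) Let $\beta$ lie on the side of the plateau that defines $v=v(a)$. Suppose $n\in N(a,\beta)$ differs from $v/\|v\|$. Choose $u$ with $n\cdot u<0<v\cdot u$. The ray from $\beta$ in direction $u$ contains a point $\gamma\in H(\beta,n)$ that satisfies $a$. If $\gamma$ satisfies $W$, then $\pi(a+W)$ satisfies $a$ by unanimity. Such outputs cannot approach $\beta$, a contradiction.

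(iii) Suppose $g(R+a)\cdot u<0$. Then there is $\beta$ such that $n(R+a,\beta)\cdot u<0<n(R+a',\beta)\cdot u$, and near which $l(\gamma,a)$ is strictly decreasing in $v(a)\cdot\gamma$. Apply Lemma~\ref{lem:ellipsoid} to $R_1=R+a$, $R_2=R+a'$ and $A=uu^\top+\varepsilon I$. As $\varepsilon\to0$, the vector $An/s(n)$ tends to $\mathrm{sign}(n\cdot u)\,u$ whenever $n\cdot u\neq0$. So for small $\varepsilon$ we have $v(a)\cdot e_1<0<v(a)\cdot e_2$. The deviation is then profitable against some $R+W_k$.

(iv) Moving finitely many reports into $R$, assume that $u$ satisfies every $a_k$. Fix $\varepsilon>0$. Since the directions $\pm x$ are dense, there is a list $W$ of two-label reports whose set of satisfying hyperplanes lies between the $\varepsilon$- and $2\varepsilon$-neighborhoods of the segment $[0,u]$. Apply responsiveness to the profile $R+W$ and the sequence $a_1,W,a_2,W,\dots$. The outputs
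\[
\gamma_K=\pi\big(R+a_1+\dots+a_K+(K+1)W\big)
\]
are bounded, and their limit points satisfy $W$ and $a$. Hyperplanes that satisfy $a$ are bounded away from $0$. So for small $\varepsilon$, every limit point is within $2\varepsilon$ of some $\theta u$ with $\theta\ge\theta_0$, where $\theta_0>0$ does not depend on $\varepsilon$. Lemma~\ref{lem:revealed}(i) gives $g(R+a_1+\dots+a_K)\cdot\gamma_K\ge0$. The lower limit in question is therefore at least $-2\varepsilon/\theta_0$.
\end{proof}

We record two consequences. Part (i), and part (iii) for withdrawal combined with Farkas' lemma, give
\begin{equation}\label{eq:cone}
g(R+a)\in\cone(g(R),v(a))\quad\text{unless $g(R)$ is a negative multiple of $v(a)$.}
\end{equation}
For $h\in\X$ let $\rf{h}=(h,\{1,2\})$, so that $v(\rf h)=h$. If $h_k\to h$ and $s_k\to s\in[0,1/2]$, then
\begin{equation}\label{eq:limit}
g\Big(R+\sum_{k\le K}(\rf{h_k}\ominus s_k)\Big)\to h/\|h\|\quad\text{as }K\to\infty.
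\end{equation}
Indeed, each $u$ with $u\cdot h>0$ can be rescaled so that $u\cdot h=3/2-s$, and then (iv) applies to it.

\subsection{Directions Are Additive}

Write $R\sim G$ if $G$ is a positive multiple of $g(R)$. Let $R\sim G$, and let $a$ be a report at a feature vector $x$ not parallel to $G$. By (\ref{eq:cone}) there are two possibilities. If $R+a\sim G+wx$ for a real number $w$, we call $w$ the \emph{weight} of $a$ at $(R,G)$. Otherwise $R+a\sim v(a)\neq0$, and we call the weight \emph{infinite}. Whether a weight is finite does not depend on the scale of $G$.

\begin{lemma}\label{lem:transport}
Let $R\sim G$, and let $a,a'$ be reports at $x,x'$, where $G,x,x'$ are linearly independent. If $a$ has finite weight $w$ at $(R,G)$, then $a'$ has the same weight, finite or infinite, at $(R+a,G+wx)$ as at $(R,G)$.
\end{lemma}

\begin{proof}
Adding $a$ first and using (\ref{eq:cone}), we get $g(R+a+a')=\alpha(G+wx)+\lambda x'$ with $\alpha\ge0$. Adding $a'$ first shows that this vector lies in $\spn(g(R+a'),x)$. If $a'$ has finite weight $w'$ at $(R,G)$, this span is $\spn(G+w'x',x)$. Then $\lambda=\alpha w'$, and $\alpha>0$ because the vector is nonzero. If $a'$ has infinite weight, the span is $\spn(x',x)$, and so $\alpha=0$.
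\end{proof}

Call $R$ \emph{tame} if every report whose feature vector is not parallel to $g(R)$ has finite weight at $R$.

\begin{lemma}\label{lem:tame}
(i) If the set of $h$ for which $\rf h$ has finite weight at $R$ is dense in some ball of $\X$, then $R$ is tame. (ii) The set $T=\{h\in\X:\rf h\text{ is tame}\}$ is dense in $\X$.
\end{lemma}

\begin{proof}
(i) Suppose a report $a$ at $x$ has infinite weight at $R$. Fix $h\ne x$ in the ball and put $G_0=g(R)$. Choose $h_k\to h$ one at a time, with $\rf{h_k}$ of finite weight $w_k$ at $(R,G_0)$, and put $G_k=G_{k-1}+w_kh_k$. Since $d\ge2$, we can keep $h_k$ outside $\spn(G_{k-1},x)$ and outside $\spn(G_{j-1},h_j)$ for all $j<k$.

Let $R_K=R+\rf{h_1}+\dots+\rf{h_K}$. By induction, Lemma~\ref{lem:transport} shows that $R_K\sim G_K$, that each later $\rf{h_k}$ has weight $w_k$ at $(R_K,G_K)$, and that $a$ has infinite weight there. So $g(R_K+a)$ is parallel to $x$ for every $K$. This contradicts (\ref{eq:limit}).

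(ii) Suppose a ball misses $T$, and let $h_1,h_2,\dots$ be dense in it. Recall that $\rf{h_k}\sim h_k$. By (i), for each $k$ the set of $h$ for which $\rf h$ has finite weight at $\rf{h_k}$ is nowhere dense. Baire's theorem gives $h$ in the ball, different from every $h_k$, with $\rf{h_k}+\rf h\sim h$ for all $k$. Then every $\rf{h_k}$ has weight $0$ at $\rf h$. By (i), $h\in T$, a contradiction.
\end{proof}

Let $R\sim G$ be tame, and let $x$ not be parallel to $G$. After a report at $x$ is added, the direction is still not parallel to $x$, and the list is still tame by Lemmas~\ref{lem:transport} and~\ref{lem:tame}(i). So for every block $Q$ at $x$, the list $R+Q$ is tame and $R+Q\sim G+wx$ for some real $w$. We call $w$ the weight of $Q$ at $(R,G)$. If blocks $Q,Q'$ at $x,x'$ have weights $w,w'$ there, and $G,x,x'$ are independent, then
\begin{equation}\label{eq:square}
R+Q+Q'\sim G+wx+w'x'.
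\end{equation}
To see this, add the blocks in both orders. The results $G+wx+\lambda'x'$ and $G+\lambda x+w'x'$ are proportional, and hence equal.

\begin{lemma}\label{lem:additive}
There is a real function $\varphi$ on blocks, with $\varphi(\emptyset)=0$ and $\varphi(\rf h)>0$ for $h\in T$, such that for every list $R$ the vector
\[
G(R)=\sum_x\varphi(R_x)\,x
\]
is a nonnegative multiple of $g(R)$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Defining $\varphi$.}
For $h\in T$ and a block $Q$ at $x\ne h$, let $r(Q,h)$ be its weight at $(\rf h,h)$. Abbreviate $r(\rf{h'},h)$ to $r(h',h)$. For distinct $h,h'\in T$, the vectors $h+r(h',h)h'$ and $h'+r(h,h')h$ are positively proportional. So $r(h',h)>0$ and $r(h',h)r(h,h')=1$.

We claim that, for distinct $x,h,h'$ with $h,h'\in T$,
\begin{equation}\label{eq:cocycle}
r(Q,h)=r(Q,h')\,r(h',h).
\end{equation}
If $x,h,h'$ are independent, compute the direction of $\rf h+\rf{h'}+Q$ by (\ref{eq:square}), once from $\rf h$ and once from $\rf{h'}$, and compare coefficients. Otherwise choose $h''\in T$ outside their span. The independent case gives
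\[
r(Q,h)=r(Q,h'')\,r(h'',h)=r(Q,h'')\,r(h'',h')\,r(h',h)=r(Q,h')\,r(h',h).
\]
Fix $h_0\in T$. Put $c(h_0)=1$, and $c(h)=r(h,h_0)$ for other $h\in T$. Then $c(h')=r(h',h)c(h)$ for all distinct $h,h'\in T$. By (\ref{eq:cocycle}), the number $\varphi(Q)=r(Q,h)c(h)$ does not depend on $h\in T\setminus\{x\}$. We have $\varphi(\rf h)=c(h)>0$ for $h\in T$, and $\varphi(Q)$ is the weight of $Q$ at $(\rf h,G(\rf h))$.

\textbf{Step 2: A failure would persist.}
Call $R$ \emph{bad} if $G(R)$ is not a nonnegative multiple of $g(R)$. Let $R$ be bad, and let $h\notin\spn(g(R),G(R))$ be a feature vector that does not occur in $R$. There is $u$ with
\[
h\cdot u=0,\qquad G(R)\cdot u<0<g(R)\cdot u.
\]
By (\ref{eq:cone}) and induction, $g(R+K\rf h)\in\cone(g(R),h)$ for all $K$. So $g(R+K\rf h)\cdot u\ge0$, while $G(R+K\rf h)\cdot u<0$. Thus $R+K\rf h$ is bad.

\textbf{Step 3: No list is bad.}
Suppose $R$ is bad. Applying Step 2 twice, choose new feature vectors $h\in T$ and $h'$ so that $R+B_K$ is bad for all $K$, where $B_K=\rf h+K\rf{h'}$. We may take $h'$ outside every subspace spanned by at most two feature vectors of $R+\rf h$.

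The list $B_K$ is tame, and $B_K\sim G(B_K)$. By (\ref{eq:square}), each block $R_x$ has weight $\varphi(R_x)$ at $(B_K,G(B_K))$. By (\ref{eq:limit}), for large $K$ and every union $R'$ of some of the blocks $R_x$, the direction $g(B_K+R')$ is close to $h'/\|h'\|$. It then lies outside every subspace spanned by at most two feature vectors of $R$.

Now add the blocks $R_x$ to $B_K$ one at a time. At each stage the list stays tame, and (\ref{eq:square}) shows that the remaining blocks keep their weights. Hence $R+B_K\sim G(R+B_K)$, a contradiction.
\end{proof}

\subsection{From Weights to Convex Losses}

Define the \emph{score} of a block by $\psi_Q(t)=\varphi(Q\ominus t)$, and put
\[
G(R,\beta)=G(R\ominus\beta)=\sum_x\psi_{R_x}(\beta\cdot x)\,x.
\]
This is a nonnegative multiple of a member of $N(R,\beta)$. Lemma~\ref{lem:revealed} therefore gives, for every profile $\D$ and list $R$,
\begin{gather}
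G(\D,\beta)\cdot(\pi(\D)-\beta)\ge0\quad\text{for all }\beta,\label{eq:minty}\\
G(R,u)\cdot u>0\ \Longrightarrow\ G(R,0)\cdot u\ge0.\label{eq:quasi}
\end{gather}

\begin{lemma}\label{lem:monotone}
Every score $\psi_Q$ is nonincreasing.
\end{lemma}

\begin{proof}
Suppose not, and let $Q$ be at $x$. After shifting its labels, we have $\psi_Q(0)<\psi_Q(t)$ for some $t>0$. We will violate (\ref{eq:quasi}) by offsetting $Q$ with many agents whose predictions barely move. Write $\psi_h$ for $\psi_{\rf h}$. By Lemmas~\ref{lem:g}(ii) and~\ref{lem:additive}, $\psi_h\ge0$ on $[0,1/2]$.

\textbf{Step 1: Bounds on the scores.}
By Baire's theorem, for some positive integer $m$ the set $S=\{h:\psi_h(0)\le m\}$ is dense in an open ball. Fix $h^*\ne x$ in this ball. We claim that there is $c>0$ with $\psi_h(s)\geq c$ for all $s\in[0,1/2]$ and all $h\ne h^*$ near $h^*$.

If not, fix $h^\circ\in T\setminus\{h^*\}$. There are distinct $h_k\to h^*$, all different from $h^\circ$, and a convergent sequence $s_k\in[0,1/2]$, with $\sum_k\psi_{h_k}(s_k)\|h_k\|$ as small as we wish. Then $G\big(\rf{h^\circ}+\sum_{k\le K}(\rf{h_k}\ominus s_k)\big)$ stays close to $\varphi(\rf{h^\circ})h^\circ$ for all $K$. This contradicts (\ref{eq:limit}).

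\textbf{Step 2: A step on which the score barely drops.}
Let $h\in S$ and $0<\eta\le1/4$. There is $s\in[0,1/2-\eta]$ with
\[
\psi_h(s)\le m\quad\text{and}\quad\psi_h(s+\eta)\ge\psi_h(s)-4m\eta.
\]
Indeed, the progression $0,\eta,2\eta,\dots$ makes at least $1/(4\eta)$ steps within $[0,1/2]$. The score cannot drop by more than $4m\eta$ on every step. Take the first step on which it does not.

\textbf{Step 3: The offset.}
Choose $u$ with $u\cdot x=t$ and $u\cdot h^*=0$. Choose $b\ne0$ with
\[
t\psi_Q(0)+b<0<t\psi_Q(t)+b.
\]
Let $\eta$ be small. Take distinct $h_1,h_2,\ldots\in S\setminus\{x\}$ near $h^*$, such that $u_k=u\cdot h_k$ has the sign of $b$ and $\eta/2<|u_k|<\eta$. Obtain $s_k$ from Step 2 with step $|u_k|$, and put $w_k=\psi_{h_k}(s_k)\in[c,m]$. Let $a_k=\rf{h_k}\ominus s_k$ if $b>0$, and $a_k=\rf{h_k}\ominus(s_k+|u_k|)$ if $b<0$. In both cases,
\[
\psi_{a_k}(0)\,u_k\le w_ku_k+4mu_k^2,\qquad \psi_{a_k}(u_k)\,u_k\ge w_ku_k-4mu_k^2.
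\]
Choose $K$ with $|\sum_{k\le K}w_ku_k-b|\le m\eta$. Then $\sum_{k\le K}u_k^2\le\eta(|b|+m\eta)/c$, which tends to $0$ with $\eta$. For small $\eta$, the list $R=Q+a_1+\dots+a_K$ has $G(R,0)\cdot u<0<G(R,u)\cdot u$. This contradicts (\ref{eq:quasi}).
\end{proof}

\begin{lemma}\label{lem:dominance}
Let $Q+a$ be a block and $I(a)=[y^0,y^1]$. Then $\psi_{Q+a}=\psi_Q$ on $(y^0,y^1)$. If the deviation $(a,a')$ is never profitable, then $\psi_{Q+a}\ge\psi_{Q+a'}$ on $(-\infty,y^0)$ and $\psi_{Q+a}\le\psi_{Q+a'}$ on $(y^1,\infty)$.
\end{lemma}

\begin{proof}
By equivariance, shifts of an unprofitable deviation are unprofitable. So it suffices to compare scores at $t=0$. Let the block be at $x$. Take $h\in T\setminus\{x\}$ and $R=\rf h+Q$. Then
\[
R+a\sim\varphi(\rf h)h+\varphi(Q+a)x,
\]
and likewise for $R+a'$ and $R$. If $y^0<0<y^1$, apply Lemma~\ref{lem:g}(i). If $0<y^0$ and $\varphi(Q+a)<\varphi(Q+a')$, choose $u$ with $u\cdot x=1$ and with $-\varphi(\rf h)\,u\cdot h$ strictly between these two numbers. This violates Lemma~\ref{lem:g}(iii). The case $y^1<0$ is symmetric.
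\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $d\geq2$. Every regular mechanism that strictly deters withdrawal is an M-estimator for a nondegenerate loss system. Any other loss system for which it is an M-estimator is a nonnegative multiple of this one.
\end{theorem}

\begin{proof}
\textbf{Representation.}
Let $\rho_Q$ be an indefinite integral of $-\psi_Q$. It is convex by Lemma~\ref{lem:monotone}. Lemma~\ref{lem:dominance}, applied to withdrawal, gives condition (b) of Definition~\ref{def:loss}. In particular, $\rho_Q$ is nonincreasing far to the left and nondecreasing far to the right. So it attains a minimum, which we normalize to $0$. Condition (a) follows from the definition of $\psi$.

The vector $-G(\D,\beta)$ is a subgradient of $F_\D$ at $\beta$. Let $\gamma\neq\pi(\D)$, and let $\beta$ lie strictly between $\pi(\D)$ and $\gamma$. By (\ref{eq:minty}), $G(\D,\beta)\cdot(\gamma-\beta)\le0$, so $F_\D(\gamma)\ge F_\D(\beta)$. Letting $\beta\to\pi(\D)$ shows that $\pi(\D)$ minimizes $F_\D$.

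\textbf{Nondegeneracy.}
Fix $D$ with $\median(D)=[y^0,y^1]$ and a positive integer $j$. Suppose $\psi_{(x_k,D)}(y^0-1/j)=0$ for distinct feature vectors $x_k\to x$. These scores then vanish on $[y^0-1/j,y^0)$. Take $h\in T\setminus\{x\}$, and $u$ with $u\cdot h<0$ and $u\cdot x=1/(2j)$. Shift the labels of $(x_k,D)$ to obtain a report $a_k$ whose plateau starts at $u\cdot x_k$.

After finitely many indices are dropped, $\varphi(a_k)=0$ and $x_k\ne h$ for all $k$. Hence $\rf h+a_1+\dots+a_K\sim h$ for all $K$, contradicting Lemma~\ref{lem:g}(iv). So the set of $x$ with $\psi_{(x,D)}(y^0-1/j)=0$ has no accumulation point, and is countable. The same holds at $y^1+1/j$. Take the union over $j$.

\textbf{Uniqueness.}
Let $\pi$ also be an M-estimator for $\tilde\rho$, with objective $\tilde F$. Take $n\in N(R,\beta)$ and $\gamma\in H(\beta,n)$. If $\gamma$ satisfies $W$, then $\gamma$ minimizes $\tilde F_{R+W}-\tilde F_R$ by condition (b). Since $\pi(R+W)$ minimizes $\tilde F_{R+W}$, we get $\tilde F_R(\pi(R+W))\le\tilde F_R(\gamma)$. These outputs can approach $\beta$, so $\tilde F_R(\beta)\le\tilde F_R(\gamma)$. Thus $-\nabla\tilde F_R(\beta)$, where it exists, is a nonnegative multiple of $n$.

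Fix a block $Q'$ at $x'$ and a point $t'$ at which $\psi_{Q'}(t')\ne0$ and $\tilde\rho_{Q'}$ is differentiable. Apply the last conclusion to $R=Q+Q'$, for any block $Q$ at another feature vector. It gives $-\tilde\rho_Q'=\lambda\psi_Q$ almost everywhere, where $\lambda=-\tilde\rho'_{Q'}(t')/\psi_{Q'}(t')\ge0$. So $\tilde\rho_Q=\lambda\rho_Q$ for all blocks away from $x'$. Repeating this with another $x'$ covers the remaining blocks, and the two factors agree by nondegeneracy.
\end{proof}

\section{Strategyproof Regression Mechanisms for Richer Action Spaces}

Theorem~\ref{thm:main} turns questions about further actions into questions about slopes. Say that a loss system \emph{resists} the deviation $(a,a')$, where $I(a)=[y^0,y^1]$, if for every block $Q+a$,
\begin{equation}\label{eq:resist}
\rho_{Q+a}-\rho_{Q+a'}\ \text{ is nonincreasing on $(-\infty,y^0]$ and nondecreasing on $[y^1,\infty)$.}
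\end{equation}

\begin{theorem}\label{thm:actions}
Let $\mathcal A$ be any set of deviations.
\begin{enumerate}
\item[(i)] Let $d\ge2$. If $\pi$ is regular, strictly deters withdrawal and is strategyproof w.r.t.\ $\mathcal A$, then it is an M-estimator for a nondegenerate loss system that resists every deviation in $\mathcal A$.
\item[(ii)] Every M-estimator with canonical tie-breaking strictly deters withdrawal. If its loss system resists every deviation in $\mathcal A$, then it is group strategyproof w.r.t.\ $\mathcal A$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:dominance}.

For (ii), let $\beta$ be the truthful output and $\beta'\ne\beta$ the output after a deviation. Let $\Phi$ and $\Phi'$ be the corresponding vector objectives, and put $\gamma=\beta+\varepsilon(\beta'-\beta)$ for small $\varepsilon>0$. All entries of $\Phi'$ are convex, and $\Phi'(\beta')$ is lexicographically smaller than $\Phi'(\beta)$. Hence so is $\Phi'(\gamma)$. We therefore contradict the optimality of $\beta$ once we show that
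\begin{equation}\label{eq:compare}
(\Phi-\Phi')(\gamma)\le(\Phi-\Phi')(\beta)\quad\text{in every entry.}
\end{equation}

Suppose one agent withdraws and weakly prefers $\beta'$. From $\beta$ to $\gamma$, her prediction is constant, stays in her plateau, or moves toward it. Condition (b) gives (\ref{eq:compare}) for the first entry, and the other entries are immediate.

Suppose instead that all members of a deviating coalition strictly prefer $\beta'$. From $\beta$ to $\gamma$, each member's prediction moves toward her plateau from outside. Change their reports one at a time and apply (\ref{eq:resist}) to each change. This gives (\ref{eq:compare}) for the first entry. The same argument covers the second entry, because distance to the plateau obeys (\ref{eq:resist}) for every deviation.
\end{proof}

The following example shows that the class is large. In particular, least squares can be extended to agents with several labels so that neither hiding nor replication pays.

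\begin{example}\label{ex:family}
Let $\rho$ be convex, with $\rho(0)=0$ and $\rho(r)>0$ for $r\ne0$. For $a=(x,D)$ put
\[
\rho_a(t)=\begin{cases}
\rho(\max D-t)-\rho(\max D-y^0)&\text{if }t<y^0,\\
0&\text{if }y^0\le t\le y^1,\\
\rho(\min D-t)-\rho(\min D-y^1)&\text{if }t>y^1.
\end{cases}
\]
The mechanism that minimizes $\sum_a\rho_a(\beta\cdot x_a)$ with canonical tie-breaking is regular, strictly deters withdrawal, and is group strategyproof w.r.t.\ any combination of hiding and replication.
\end{example}

\begin{proof}
The functions $\rho_a$ are convex and coercive. Their sums over blocks, less their minima, form a loss system. If $a'$ uses only label values of $a$, its maximum is no larger and its minimum is no smaller. Comparing slopes gives (\ref{eq:resist}), so Theorem~\ref{thm:actions}(ii) applies. Unanimity and equivariance are immediate.

For responsiveness, compare the output with a hyperplane that satisfies all $a_k$. The total loss at the output is then bounded independently of $K$. Since $\D$ is a profile, the outputs are bounded. By convexity, $\rho_a(t)\ge\min\{\rho(\varepsilon),\rho(-\varepsilon)\}$ whenever $\dist(t,I(a))\ge\varepsilon$. So only boundedly many $a_k$ are missed by $\varepsilon$ or more, and every subsequential limit is satisfied asymptotically.

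For continuity we use a proximity argument in the style of \cite{cook}. Change all labels by at most $\delta$. Let $\beta,\tilde\beta$ be the two outputs and $u=\tilde\beta-\beta$. Whenever $\tilde t>t+\delta$, the slope of an agent's old loss at $t$ is at most the slope of her new loss at $\tilde t$. The same holds with old and new exchanged, and for distance to the plateau.

Consider the pointed cone of all $w$ such that each $w\cdot x_a$ is zero or has the sign of $u\cdot x_a$. Write $u$ as a sum of at most $p$ vectors on its extreme rays, and let $w$ be the longest. Only finitely many ray directions can occur. So there is $\kappa>0$, depending only on the feature vectors, such that $|u\cdot x_a|\ge|w\cdot x_a|\ge\kappa\|u\|$ whenever $w\cdot x_a\ne0$. If $\kappa\|u\|>\delta$, the slope comparison gives, for small $\varepsilon>0$,
\[
\Phi(\beta+\varepsilon w)-\Phi(\beta)\le\tilde\Phi(\tilde\beta)-\tilde\Phi(\tilde\beta-\varepsilon w)\quad\text{in every entry.}
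\]
The left side is lexicographically positive and the right side is lexicographically negative, which is impossible. Hence $\|u\|\le\delta/\kappa$.
\end{proof}

\subsection{Strategyproofness w.r.t.\ Manipulation}

Manipulation restricts the losses far more than the other two actions.

\begin{corollary}\label{cor:manip}
Let $d\ge2$, and let $\pi$ be regular, strictly deter withdrawal and be strategyproof w.r.t.\ manipulation. Then there are weights $w^\pm(x,m)\ge0$ such that its loss for a single report is
\[
\rho_{(x,D)}(t)=w^+(x,|D|)\max\{y^0-t,0\}+w^-(x,|D|)\max\{t-y^1,0\}.
\]
The weights are nondecreasing in $m$ if $\pi$ is also strategyproof w.r.t.\ hiding. They are independent of $m$ if it is strategyproof w.r.t.\ all three actions.
\end{corollary}

\begin{proof}
Two reports at $x$ with equally many labels can imitate each other. By (\ref{eq:resist}) with $Q=\emptyset$, their losses have equal slopes below both plateaus, and above both plateaus. Taking one report to be a shift of the other shows that these slopes are constant. Applied to hiding and to replication, (\ref{eq:resist}) makes the weights nondecreasing and nonincreasing in $m$, respectively.
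\end{proof}

\subsection{Classical Estimators}

Call $\pi$ \emph{unit-free} if no agent's prediction changes when all feature vectors are transformed by the same map $(1,z)\mapsto(1,\lambda z+c)$, where $\lambda>0$ and $c\in\R^d$.

\begin{theorem}\label{thm:classical}
Let $d\ge2$, and let $\pi$ be a regular, unit-free mechanism that strictly deters withdrawal.
\begin{enumerate}
\item[(i)] There is a convex $\rho$, with $\rho(0)=0$ and $\rho(r)>0$ for $r\neq0$, such that on every simple profile $\pi$ minimizes $\sum_i\rho(y_i-\beta\cdot x_i)$. Every such $\rho$ arises from a mechanism of this kind that is group strategyproof w.r.t.\ hiding and replication.
\item[(ii)] If multiplying all labels by any $\lambda>0$ multiplies the output by $\lambda$, then $\rho(r)=c_+r^q$ for $r\ge0$ and $\rho(r)=c_-|r|^q$ for $r<0$, where $q\ge1$ and $c_\pm>0$.
\item[(iii)] If $\pi$ is strategyproof w.r.t.\ manipulation, then $\rho$ has this form with $q=1$. That is, on simple profiles $\pi$ selects a regression quantile \citep{koenker} of level $\tau=c_+/(c_++c_-)$. Every $\tau\in(0,1)$ arises from a mechanism of this kind that is group strategyproof w.r.t.\ all three actions.
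\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $A$ be one of the maps above, and let $AQ$ be the block $Q$ moved from $x$ to $Ax$. Then $\pi$ is also an M-estimator for the system $Q\mapsto\rho_{AQ}$. By Theorem~\ref{thm:main}, $\rho_{AQ}=\kappa(A)\rho_Q$ for all $Q$. If $A$ fixes a feature vector that carries a nonzero loss, then $\kappa(A)=1$.

Given $x\ne x'$, the dilations that send $x$ to $x'$ have uncountably many different centers. By nondegeneracy, one of these centers carries a nonzero loss. So the losses do not depend on the feature vector. Put $\rho(r)=\rho_{(x,\{r\})}(0)$. By condition (a) and nondegeneracy, $\rho$ has the stated properties.

For the converse use Example~\ref{ex:family}. That mechanism is unit-free, because the change of coordinates preserves the lexicographic order of $(\beta_1,\dots,\beta_d,\beta_0)$.

(ii) Let $\lambda Q$ denote $Q$ with its labels multiplied by $\lambda$. Then $\pi$ is also an M-estimator for the losses $t\mapsto\rho_{\lambda Q}(\lambda t)$. Uniqueness gives $\rho(\lambda r)=\kappa(\lambda)\rho(r)$. The function $\kappa(\lambda)=\rho(\lambda)/\rho(1)$ is positive, continuous and multiplicative. So it equals $\lambda^q$, and convexity gives $q\ge1$.

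(iii) The first claim follows from Corollary~\ref{cor:manip}. For such $\rho$, the losses of Example~\ref{ex:family} have slopes $-c_+$, $0$ and $c_-$. They therefore resist every deviation, and Theorem~\ref{thm:actions}(ii) applies.
\end{proof}

\cite{chen} report an example in which quantile regression is manipulable. We have not examined that computation. Theorem~\ref{thm:actions}(ii) shows that no such example exists under exact minimization with canonical tie-breaking.

\section{Future Directions}

Our proof uses strictness only through Lemma~\ref{lem:satisfied}(i). We do not know which regular mechanisms remain if withdrawal is merely required never to help. Nor do we know whether Theorem~\ref{thm:main} holds for mechanisms that accept only one label per agent, since the proof builds its constraints from two-label reports.

Dropping equivariance would admit regularized estimators, and dropping continuity would admit nonconvex losses. It is natural to ask whether an additive form survives in each case. Agents who control data at several feature vectors, randomized mechanisms, and a full description for $d=1$ are also outside our results.

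\appendix
\section{Theorem \ref{thm:main} Fails with One Feature}\label{app:one}

Let $d=1$ and $f(z)=2z+|z|$. Write $\beta(z)=\beta_0+\beta_1z$. For a report $a$ at $(1,z_a)$, let $r_a(\beta)$ be the point of $I(a)$ nearest to $\beta(z_a)$, minus $\beta(z_a)$. This is a nonincreasing function of the prediction. Let $\pi(\D)$ be the lexicographically smallest solution of the instrumental variable equations
\begin{equation}\label{eq:iv}
\sum_{a\in\D}r_a(\beta)\,\big(1,f(z_a)\big)=0.
\end{equation}
We show that $\pi$ is regular and strictly deters withdrawal, but is not an M-estimator for any nondegenerate loss system.

The difference quotients of $f$ lie in $[1,3]$. So for every affine function $u$ there is a function $q_u:\R\to[1,3]$ such that $q_uu$ is a linear combination of $1$ and $f$. Every solution of (\ref{eq:iv}) therefore obeys
\begin{equation}\label{eq:test}
\sum_{a\in\D}q_u(z_a)\,u(z_a)\,r_a(\beta)=0.
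\end{equation}

\paragraph{Existence.}
The linear map $u\mapsto\sum_au(z_a)(1,f(z_a))$ is invertible, since a vector in its kernel has $\sum_aq_u(z_a)u(z_a)^2=0$. The left side of (\ref{eq:iv}) differs from the negative of this map by a bounded continuous function. By Brouwer's theorem there is a solution, and the solution set is compact. Equivariance is immediate.

\paragraph{Withdrawal.}
Let $\beta=\pi(\D+a)$, $\beta'=\pi(\D)$ and $u=\beta'-\beta$. Suppose $a$ weakly prefers $\beta'$. Then $u(z_a)r_a(\beta)\ge0$. Also $u(z_b)(r_b(\beta)-r_b(\beta'))\ge0$ for every $b\in\D$. Subtracting the two instances of (\ref{eq:test}) shows that all these terms vanish. So $r_b(\beta)=r_b(\beta')$ for all $b\in\D$, and (\ref{eq:iv}) gives $r_a(\beta)=0$. Hence $r_a(\beta')=0$ as well. Both hyperplanes solve both systems, so $\beta=\beta'$.

\paragraph{Unanimity and responsiveness.}
Fix $\gamma$, and use (\ref{eq:test}) with $u=\gamma-\beta$. A report satisfied by $\gamma$ has $u(z_a)r_a\ge r_a^2$, which gives unanimity. Any other report has $u(z_a)r_a\ge r_a^2/2-C_a$, with $C_a$ independent of $\beta$. So $\sum_ar_a^2$ stays bounded as reports satisfied by $\gamma$ are added. Responsiveness follows as in Example~\ref{ex:family}.

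\paragraph{Continuity.}
Take $\delta,\beta,\tilde\beta,u,w,\kappa$ as in Example~\ref{ex:family}, and suppose $\kappa\|u\|>\delta$. If $w(z_a)>0$, then for small $\varepsilon$,
\[
r_a(\beta)\ge r_a(\beta+\varepsilon w)\ge\tilde r_a(\tilde\beta-\varepsilon w)\ge\tilde r_a(\tilde\beta).
\]
The reverse chain holds if $w(z_a)<0$. Applying (\ref{eq:test}) with $w$ to both profiles forces equality in all these chains. Thus $\beta+\varepsilon w$ and $\tilde\beta-\varepsilon w$ solve their respective systems. This contradicts the lexicographic choice in one of them.

\paragraph{No representation.}
Suppose $\pi$ is an M-estimator for a nondegenerate system. Write $\rho_z(r)$ for the loss of a single label at $z$ with residual $r$. Take $z_1\ne z_2$ outside the countable exceptional set, and points $r_1,r_2>0$ at which the derivatives $s_i=\rho_{z_i}'(r_i)>0$ exist. Define $z$ by
\[
f(z)=\frac{r_1f(z_1)+r_2f(z_2)}{r_1+r_2}.
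\]
On the labels $r_1,r_2,-r_1-r_2$ at $z_1,z_2,z$, the output is $0$. Its optimality requires
\[
z=\frac{s_1z_1+s_2z_2}{s_1+s_2}.
\]
If $z_1$ and $z_2$ have the same sign, these equations give $s_1/r_1=s_2/r_2$. So there are constants $\kappa_\pm>0$ such that $\rho_{z}'(r)=\kappa_\pm r$ for all $r>0$ and all nonexceptional $z$ of the corresponding sign.

Now take $z_1<0<z_2$. Choosing $r_1,r_2$ so that $z=0$ gives $\kappa_+=3\kappa_-$. Choosing them so that $z>0$ then gives
\[
\frac{r_1z_1+3r_2z_2}{3(r_1+r_2)}=z=\frac{r_1z_1+3r_2z_2}{r_1+3r_2},
\]
which is impossible because $r_1>0$.

\end{document}
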